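# Zeroth-Order Convex Optimization in Every Geometry: The Query Cost Is a Volume Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic zeroth-order (ZO) convex optimization over an arbitrary convex body in $\mathbb R^d$, with sample losses that are Lipschitz in an arbitrary norm. We show that reaching accuracy $\epsilon$ takes $V^2/\epsilon^2$ function values, up to factors polylogarithmic in $d$, once $\epsilon$ is polynomially small in $d$. The parameter $V$ compares the volumes of sections of the symmetrized domain with those of the unit ball. We also determine the trade-off between samples and function values. The optimal method combines random and coordinate-wise differences, and learns from its own queries which subspaces are important. The lower bound holds for all adaptive algorithms, and remains valid if each function value is replaced by an arbitrary bit of information about a sample.

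## I. Introduction

In black-box attacks, simulation and many control problems, a loss can be evaluated but not differentiated. ZO methods treat such problems by estimating gradients from differences of function values. Their main cost is the number of values they request, called the function query cost (FQC).

The Euclidean case is well understood [2]–[6]. With $T$ samples and $q$ differences per sample, the optimal error for convex Lipschitz losses is of order $\sqrt{(1+d/q)/T}$ [5]. Accuracy $\epsilon$ therefore costs $d/\epsilon^2$ queries.

Sharma et al. [1] asked whether a better designed estimator can use these queries more efficiently. They mix random and coordinate-wise estimates, and use the former to decide which coordinates are important. Their sampling rule comes from gradient compression [10]. The resulting guarantee recovers the Euclidean rate, but it is best when the sampling is uniform. This leaves open how much hybrid estimation and importance sampling can gain.

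The answer depends on the geometry of the problem, and it has been studied case by case. Duchi et al. [5] also settle the $\ell_1$ geometry up to logarithms. Akhavan et al. [7] and Janz et al. [8] analyze two-point methods in $\ell_p$ geometries, where the known bounds match for only some exponents. Dorn et al. [9] transfer Euclidean lower bounds to general norms for a deterministic objective. Compressed sensing helps when gradients are approximately sparse [11], [12]. To our knowledge, no formula for the optimal FQC was available for a general domain and norm.

### A. Our Contributions

Let $\mathcal X$ be the domain, and let $\mathcal B$ be the unit ball of the norm in which the losses are $1$-Lipschitz. Define

$$
V=\max_{1\le r\le d}\ \max_{\dim E=r}\ \sqrt r\left(\frac{\operatorname{vol}_r\big((\mathcal X-\mathcal X)\cap E\big)}{\operatorname{vol}_r(\mathcal B\cap E)}\right)^{1/r},\tag{1}
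$$

where $E$ ranges over linear subspaces.

- We prove that the optimal FQC is $V^2/\epsilon^2$, up to powers of $\log d$, for **every** domain and **every** norm, when $\epsilon$ is polynomially small (Corollary V.2).
- More generally, the optimal error with $T$ samples and $qT$ queries is $\sqrt{(\tau^2+V^2/q)/T}$, up to the same kind of factors (Theorems IV.2 and V.1). Here $\tau$ is the constant that governs fully observed samples. Thus $\tau^2$ and $V^2$ are the general forms of the terms $1$ and $d$ in the Euclidean rate.
- We attain this rate with a hybrid estimator that performs importance sampling over subspaces. No gradient compression scheme does substantially better per bit than this estimator does per function value.

Volume bounds maximized over subspaces have appeared in differential privacy [13] and vector balancing [14]. The closest statistical result is that of Carmon, Livni and Yehudayoff [15], who reduce the leading term of the sample complexity in any norm to linear losses. Other borrowed tools are credited where they are used.

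Section II states the problem. Section III constructs the estimator, and Section IV gives the algorithm. Section V contains the lower bounds and special cases, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

Let $d\ge2$, let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. Both $\mathcal X$ and the norm are known. The problem is

$$
\min_{x\in\mathcal X} f(x),\qquad f(x)=\mathbb E_\xi F(x;\xi).
$$

**Assumption 1 (losses).** Each $F(\cdot;\xi)$ is convex and $1$-Lipschitz on $\mathcal X$ with respect to $\|\cdot\|$, and $f$ is finite.

**Assumption 2 (oracle).** There are $T$ independent samples $\xi_1,\dots,\xi_T$. An algorithm adaptively requests at most $N\ge T$ exact values $F(x;\xi_i)$ with $x\in\mathcal X$. It may be randomized, and may divide its queries among the samples in any way. It outputs $\hat x\in\mathcal X$.

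Let $\operatorname{Err}(T,N)$ be the minimax value of $\mathbb Ef(\hat x)-f^*$, where $f^*=\min_{\mathcal X}f$. Put

$$
\mathcal D=\mathcal X-\mathcal X,\qquad h(g)=\max_{x\in\mathcal D}\langle g,x\rangle,\qquad R=\max_{x\in\mathcal D}\|x\|,
$$

$$
\tau=\sup_{n\ge1}\ \sup_{\|g_1\|_*,\dots,\|g_n\|_*\le1}\ \frac1{\sqrt n}\,\mathbb E\,h\Big(\sum_{i=1}^n\gamma_ig_i\Big).
$$

The symbols $\gamma,\gamma_i$ always denote independent standard Gaussian variables or vectors. The definitions give $R\le V\le\sqrt d\,R$ and $\tau\ge\sqrt{2/\pi}\,R$.

We write $|\cdot|$ for the Euclidean norm and $L=\log(ed)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Linear changes of variables preserve $V$, $\tau$, $R$ and $\operatorname{Err}$, and dilating $\mathcal X$ scales all four equally. By John's theorem we may therefore assume, in all propositions and proofs, that

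$$
R=1,\qquad \|x\|\le|x|\le\sqrt d\,\|x\|.\tag{2}
$$

Then $|g|\le\|g\|_*$, and $\mathcal X$ has Euclidean diameter at most $\sqrt d$.

**Derivative queries.** Fix $0<\delta\le1/d$ and $\rho>0$. An *anchor* is a point drawn uniformly from a Euclidean ball of radius $\rho$ whose concentric double lies in $\mathcal X$. The center may depend on the past. A *derivative query* at an anchor $y$, in direction $u$, returns

$$
\langle\nabla F(y;\xi_i),u\rangle+\delta|u|\,\omega,
$$

where $\omega$ is a fresh uniform variable on $[-1,1]$. The gradient exists almost surely, and we write $\nabla f(y)=\mathbb E_\xi\nabla F(y;\xi)$. The next statement follows an idea from [19].

**Proposition II.1.** *An algorithm with at most $N$ anchors and $N$ derivative queries can be simulated using two function values per derivative query, except on an event of probability $1/N$.*

*Proof.* See Appendix B.1.

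**RGE and CGE.** The random gradient estimator (RGE) queries random directions and averages the results linearly. The coordinate-wise gradient estimator (CGE) queries all $d$ coordinate directions. Neither uses the shape of $\mathcal X$ or of $\mathcal B$. This leads to our question.

*For a given domain and norm, what is the least query cost that any estimator, or any algorithm at all, can achieve?*

## III. Subspace Hybrid Gradient Estimator

In this section we estimate the mean $\bar g$ of an unknown distribution $P$ on $\{g:\|g\|_*\le1\}$. We can draw $g\sim P$ and make derivative queries about it. The error is measured in the norm $h$.

**Proposed estimator.** For $U\in\mathbb R^{d\times r}$ with $r\le d$, let

$$
\ell(U)=(\mathbb E\|U\gamma\|^2)^{1/2},\qquad \ell_*(U)=(\mathbb E\|U\gamma\|_*^2)^{1/2}.
$$

Fix $U$ with $\ell(U)\le1$. The vector $v=U^\top g$ lies in the known set $\mathcal K_U=\{U^\top g':\|g'\|_*\le1\}$. With $K=\lceil\log_2d\rceil$, define the following estimates of $v$.

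- Set $m_0=0$.
- For $1\le j<K$, query $2^j$ random directions $U\gamma_i$ and call the answers $b_i$. Let $m_j$ be the shortest minimizer of $\sum_i|\langle m,\gamma_i\rangle-b_i|$ over $m\in\mathcal K_U$.
- Let $m_K$ be the coordinate-wise estimate obtained by querying the columns of $U$.

A *probe* selects level $j\in\{1,\dots,K\}$ with probability $\pi_j=2^{-j}/(2K)$ and outputs

$$
\hat v=(m_j-m_{j-1})/\pi_j.
$$

With the remaining probability it makes no query and outputs $0$. This combines constrained recovery from Gaussian measurements [16] with randomized multilevel debiasing [17].

**Proposition III.1.** *A probe makes at most one query in expectation, and never more than $4d$. For every $\|g\|_*\le1$,*

$$
\mathbb E\hat v=U^\top g,\qquad \mathbb E|\hat v|^2\le\sigma^2,\qquad|\hat v|\le d^C,
$$

*where $\sigma=CL\ge1$.*

*Proof.* See Appendix B.2.

**Design of the subspaces.** A centered Gaussian error with precision matrix $J$ has expected size

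$$
\varphi(J)=\mathbb E\,h(J^{-1/2}\gamma).
$$

An independent probe with covariance $\Sigma$ raises the precision to $J+U\Sigma^{-1}U^\top$. The central step is that some probe always reduces $\varphi$ at a speed determined by $V$, however its variance is distributed among directions.

**Proposition III.2.** *Let $J\succeq\lambda I$ with $\lambda>0$. There is $U\in\mathbb R^{d\times r}$ with $r\le d$ and $\ell(U)\le1$, depending only on $J$ and the geometry, with the following property. If $\Sigma\succeq(\sigma^2/r)I$ and $\operatorname{tr}\Sigma\le4\sigma^2$, then*

$$
\varphi(J+U\Sigma^{-1}U^\top)\le\varphi(J)\left(1-\frac{\varphi(J)^2}{W^2}+\frac{Cd^4}{\lambda^2}\right),\qquad W=CL^{9/2}V.
$$

*Proof.* See Appendix B.3.

The range of $U$ is a leading eigenspace of the sensitivity of $\varphi$ to $J$. It takes the place of the set of important coordinates in [1].

**Design of the combination weights.** We add probes greedily, as in sequential experimental design [18], and weight them by their estimated inverse covariances.

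> **Algorithm 1: mean gradient estimation with $n$ derivative queries**
>
> 1. Set $\lambda=\lceil Cd^5\rceil$, $S=\lambda d$ and $J_0=\lambda I$.
> 2. For $s=1,\dots,S$, take $U_s\in\mathbb R^{d\times r_s}$ from Proposition III.2 applied to $J_{s-1}$. Run its probe on $\lceil d^C\log n\rceil$ fresh draws. Let $\Sigma_s$ be the empirical second-moment matrix plus $(2\sigma^2/r_s)I$. Set $J_s=J_{s-1}+U_s\Sigma_s^{-1}U_s^\top$.
> 3. For $s=S+1,\dots,S+2\lambda$, let probe $s$ be the full CGE, with $U_s=I$ and $\Sigma_s=2I$. Then $J_S=\sum_{s\le S+2\lambda}U_s\Sigma_s^{-1}U_s^\top$.
> 4. A *sweep* runs every probe once, on independent draws, and forms $J_S^{-1}\sum_sU_s\Sigma_s^{-1}\hat v_s$.
> 5. Return the average $\hat g$ of $\lfloor n/(12S)\rfloor$ sweeps. Return $0$ if the budget runs out.

**Proposition III.3.** *For $n\ge d^C$ and every $P$, the output satisfies $|\hat g|\le d^C$ and*

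$$
\mathbb E\min\{1,h(\hat g-\bar g)\}\le CL^{9/2}V/\sqrt n.
$$

*Proof.* See Appendix B.4.

## IV. ZO Optimization with the Hybrid Estimator

The algorithm estimates a single mean gradient accurately. Its other two stages have lower-order cost.

> **Algorithm 2: optimization with $T$ samples and $N$ function values**
>
> Set $\delta=1/(dT)$ and $\epsilon_0=T^{-1/5}$. Each stage uses its own samples.
>
> 1. Compute anchors $y_j$ and weights $\alpha_j$ as in Proposition IV.1.
> 2. Reserve a pool of $\lfloor T/2\rfloor$ samples. Run Algorithm 1 with budget $\lfloor N/4\rfloor$ on the law of $\nabla F(y_j;\xi_i)$, where $j\sim\alpha$ and $i$ is uniform in the pool. Call the output $\hat g$.
> 3. Take $n=\lceil T^{7/8}\rceil$ new samples. Use CGE to compute an estimate $\tilde g$ of $\frac1n\sum_{i,j}\alpha_j\nabla F(y_j;\xi_i)$. Return a point that minimizes
> $$\Phi(x)=\frac1n\sum_{i=1}^nF(x;\xi_i)+\langle\hat g-\tilde g,x\rangle$$
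> over $\mathcal X$ to within $1/T$.

**Technical challenges.** Inserting the estimator into mirror descent would require a regularizer suited to it in every geometry. We instead write each loss as an affine minorant plus a nonnegative remainder. Where the remainder has small mean, it also has small variance, so few samples determine it. This splitting is used in [15] at an exact minimizer, which an algorithm does not know. For nonsmooth losses, a nearly optimal point cannot replace that minimizer. Stage 1 therefore finds an accuracy certificate in the sense of [20]. The linear correction in Stage 3 resembles that of [21].

**Convergence analysis.** We first state the guarantee for Stage 1.

**Proposition IV.1.** *With $d^CT^{4/5}\log T$ derivative queries, one can find at most $d+2$ anchors $y_j$ and convex weights $\alpha_j$ such that, with probability at least $1-1/T$,*

$$
\sum_j\alpha_j\langle\nabla f(y_j),y_j-x\rangle\le7\epsilon_0\qquad\text{for all }x\in\mathcal X.\tag{3}
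$$

*Proof.* See Appendix C.1.

**Theorem IV.2.** *For every domain and norm, and all $N\ge T\ge d^C$,*

$$
\operatorname{Err}(T,N)\le C\left(\frac{\tau}{\sqrt T}+L^{9/2}\frac{V}{\sqrt N}\right).
$$

*When $T=N$, the first term can be omitted.*

*Proof.* See Appendix C.2.

## V. Optimality and Special Cases

**Theorem V.1.** *For every domain and norm, and all $N\ge T\ge d^C$,*

$$
\operatorname{Err}(T,N)\ge c\left(\frac{\tau}{L\sqrt T}+\frac{V}{L^{3/2}\sqrt N}\right).
$$

*The hard losses are convex quadratics. The same bound holds if each query is instead an arbitrary yes/no question about one sample.*

*Proof.* See Appendix D.

Taking $T=N$ in the two theorems gives the main conclusion.

**Corollary V.2.** *For every domain and norm, and every $\epsilon\le R/d^C$, the least number $N(\epsilon)$ of function values that guarantees expected error $\epsilon$ satisfies*

$$
\frac{c}{L^3}\,\frac{V^2}{\epsilon^2}\ \le\ N(\epsilon)\ \le\ CL^9\,\frac{V^2}{\epsilon^2}.
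$$

Some polynomial threshold on the budget is necessary in Theorem V.1, because the error never exceeds $R$ while $V$ can equal $\sqrt d\,R$. The exponent given by our proofs is large, and we have not optimized it.

Table I evaluates $V$ in several cases. The calculations are in Appendix E.

**Table I.** Optimal FQC times $\epsilon^2$, up to logarithms, for fixed $p,s\in[1,\infty]$.

| Domain | Lipschitz norm | $V^2$ |
|---|---|---|
| Unit ball of any norm | The same norm | $d$ |
| $\ell_p$ ball | $\ell_s$ | $d^{(1+2/s-2/p)_+}$ |
| Schatten-$p$ ball of $n\times n$ matrices | Schatten-$s$ | $n^{1+(1+2/s-2/p)_+}$ |
| $\ell_2$ ball | $\sum_iw_i\lvert x_i\rvert$ | $(\sum_iw_i)^2$ |

**Euclidean geometry.** Here $\tau\asymp1$ and $V\asymp\sqrt d$. With $N=qT$ we recover the rate $\sqrt{(1+d/q)/T}$ of [1], [5], up to logarithms.

**Coordinate importance.** The last row describes gradients with $|\partial_iF|\le w_i$. Its value is the minimum of $\sum_iw_i^2/p_i$ over probability vectors $p$, which is the sampling program of [1]. If only $\sum_i|\partial_iF|\le1$ is known, the row with $p=2$ and $s=\infty$ applies. The cost is then the same up to logarithms, although the important coordinates may change with $x$ and $\xi$.

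**Intermediate subspaces.** Take the nuclear-norm ball and losses that are Lipschitz in the spectral norm. Lines and the full space each contribute only a constant to (1). The cost is nevertheless about $n/\epsilon^2$, as witnessed by the matrices supported on one row.

## VI. Conclusion

At high accuracy, the query cost of stochastic ZO convex optimization is determined up to logarithms by the volume ratio (1). A hybrid estimator with learned subspace importance attains it in every geometry. These results count exact function values, and we make no claim about running time. Removing the logarithms, treating small budgets and finding an efficient implementation remain open.

## References

[1] P. Sharma, K. Xu, S. Liu, P.-Y. Chen, X. Lin and P. K. Varshney, "Zeroth-order hybrid gradient descent: Towards a principled black-box optimization framework," arXiv:2012.11518.

[2] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

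[3] A. Agarwal, O. Dekel and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," COLT, 2010.

[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[5] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

[6] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *JMLR*, 2017.

[7] A. Akhavan, E. Chzhen, M. Pontil and A. Tsybakov, "A gradient estimator via L1-randomization for online zero-order optimization with two point feedback," NeurIPS, 2022.

[8] D. Janz, E.-M. El-Mhamdi and A. Akhavan, "High-probability zeroth-order online convex optimisation beyond Euclidean geometry," arXiv:2509.21484.

[9] Y. Dorn et al., "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345.

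[10] J. Wangni, J. Wang, J. Liu and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," NeurIPS, 2018.

[11] Y. Wang, S. Du, S. Balakrishnan and A. Singh, "Stochastic zeroth-order optimization in high dimensions," AISTATS, 2018.

[12] R. Qiu and H. Tong, "Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization," ICML, 2024.

[13] M. Hardt and K. Talwar, "On the geometry of differential privacy," STOC, 2010.

[14] D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann, "Balancing vectors in any norm," FOCS, 2018.

[15] D. Carmon, R. Livni and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," AISTATS, 2024.

[16] R. Vershynin, "Estimation in high dimensions: A geometric perspective," in *Sampling Theory, a Renaissance*, 2015.

[17] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

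[18] V. Fedorov, *Theory of Optimal Experiments*, Academic Press, 1972.

[19] Y. T. Lee, A. Sidford and S. Vempala, "Efficient convex optimization with membership oracles," COLT, 2018.

[20] A. Nemirovski, S. Onn and U. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[21] O. Shamir, N. Srebro and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[23] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge, 1989.

[24] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

[25] V. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," *Math. Notes*, 1996.

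[26] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[27] L. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

[28] C. Schütt, "Entropy numbers of diagonal operators between symmetric Banach spaces," *J. Approx. Theory*, 1984.

[29] A. Hinrichs, J. Prochno and J. Vybíral, "Entropy numbers of embeddings of Schatten classes," *J. Funct. Anal.*, 2017.

## Appendix A: Mathematical Tools

We use symmetrization, contraction, Gaussian concentration, Gaussian moment equivalence and Dudley's bound in their standard forms [22]. We also use the following facts.

**(F1)** For any norm and $k=1,2$, we have $\mathbb E\|UM\gamma\|^k\le\|M\|_{\rm op}^k\,\mathbb E\|U\gamma\|^k$. Moreover, $\|Uz\|\le\ell(U)|z|$.

**(F2)** Let $Q\subset\mathbb R^r$ be a convex body.

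- If $\mathbb P(\gamma\in Q)\ge1/2$, then $\operatorname{vol}(Q)^{1/r}\ge c$.
- Urysohn's inequality gives $\operatorname{vol}(Q)^{1/r}\le\frac Cr\,\mathbb E\max_{z\in Q}\langle z,\gamma\rangle$.
- The Rogers–Shephard inequality gives $\operatorname{vol}(Q-Q)\le4^r\operatorname{vol}(Q)$.

**(F3) Pisier's inequality** [23, Theorem 2.5]. For any norm on $\mathbb R^d$ and any square-integrable $\psi:\mathbb R^r\to\mathbb R^d$, the matrix $A=\mathbb E[\psi(\gamma)\gamma^\top]$ satisfies $\mathbb E\|A\gamma\|^2\le CL^2\,\mathbb E\|\psi(\gamma)\|^2$.

**(F4) Slicing theorem** [24]. A log-concave density on $\mathbb R^r$ with identity covariance is bounded by $C^r$.

**(F5) Minimization from values** [2], [25]. A continuous convex function on a known convex body can be minimized to within $\beta\in(0,1)$ times its oscillation using $d^C\log(2/\beta)$ values.

The next lemma is the classical construction of Lewis, Figiel and Tomczak-Jaegermann [23, Chapter 3]. We prove the form that we need.

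**Lemma A.1.** *For each $r$-dimensional subspace $E$ there are $U,A\in\mathbb R^{d\times r}$ with*

$$
\operatorname{range}U=E,\qquad A^\top U=I/r,\qquad\ell(U)\le1,\qquad\ell_*(A)\le CL.
$$

*The body $Q=\{z:\|Uz\|\le1\}$ satisfies $c\le\operatorname{vol}(Q)^{1/r}\le CL$.*

*Proof.* Let $U:\mathbb R^r\to E$ maximize $|\det U|$ subject to $\ell(U)\le1$. For every linear $M:\mathbb R^r\to E$,

$$
|\det(U+tM)|\le(1+|t|\ell(M))^r|\det U|.
$$

Letting $t\to0$ gives $|\operatorname{tr}(U^{-1}M)|\le r\,\ell(M)$. By the Hahn–Banach theorem, there is $\psi$ with $\mathbb E\|\psi(\gamma)\|_*^2\le1$ and $\mathbb E\langle\psi(\gamma),M\gamma\rangle=\operatorname{tr}(U^{-1}M)/r$ for all such $M$. Set $A=\mathbb E[\psi(\gamma)\gamma^\top]$. Then $A^\top U=I/r$, and (F3) bounds $\ell_*(A)$.

By Markov's inequality, $\mathbb P(\gamma\in2Q)\ge3/4$. For $z\in Q$ we have $\langle z,\gamma\rangle=r\langle Uz,A\gamma\rangle\le r\|A\gamma\|_*$. Both volume bounds now follow from (F2). ∎

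## Appendix B: Hybrid Gradient Estimator

### B.1. Proof of Proposition II.1

By scaling, assume $|u|=1$. Rounding $\langle\nabla F(y;\xi),u\rangle$ to a fresh, uniformly shifted grid of mesh $2\delta$ produces exactly the law of a derivative query. The simulation instead rounds $(F(y+\mu u;\xi)-F(y;\xi))/\mu$ to the same grid, where $\mu\sqrt d\le\rho$.

Omit $\xi$ from the notation. The difference between the two unrounded numbers is a nonnegative convex function of $u$. The Euclidean unit ball lies in the convex hull of the vectors $\pm\sqrt d\,e_k$. Hence, with $a_k=\mu\sqrt d\,e_k$, the difference is at most

$$
e(y)=\frac1\mu\sum_{k=1}^d\big[F(y+a_k)+F(y-a_k)-2F(y)\big].
$$

The function $y\mapsto F(y+a_k)-F(y)$ is bounded in absolute value by $|a_k|$. The laws of $y$ and $y-a_k$ have total variation distance at most $d|a_k|/\rho$. Therefore $\mathbb E\,e(y)\le2d^3\mu/\rho$.

Given the past and the samples, the two roundings differ with probability at most $e(y)/\delta$. Summing over all queries, anchors and samples bounds the probability of any disagreement by $2N^3d^3\mu/(\rho\delta)$. This is at most $1/N$ for small enough $\mu$. ∎

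### B.2. Proof of Proposition III.1

The support function of $\mathcal K_U$ is $z\mapsto\|Uz\|$. By (F1), $\mathcal K_U$ lies in the Euclidean unit ball. For $1\le j<K$, put $n=2^j$ and

$$
Z=\sup_{w\in2\mathcal K_U}\Big|\frac1n\sum_{i=1}^n|\langle w,\gamma_i\rangle|-\sqrt{2/\pi}\,|w|\Big|.
$$

Symmetrization and contraction give $\mathbb EZ^2\le C\ell(U)^2/n$. Since $v$ is feasible in the definition of $m_j$,

$$
\sqrt{2/\pi}\,|m_j-v|\le Z+\frac{2\delta}n\sum_i|U\gamma_i|.
$$

By (2), $\mathbb E|U\gamma|^2=\operatorname{tr}(U^\top U)\le d$. As $\delta\le1/d$, it follows that $\mathbb E|m_j-v|^2\le C2^{-j}$. This also holds for $j=0$, and for $j=K$ because $|m_K-v|^2\le\delta^2d$.

Telescoping gives $\mathbb E\hat v=\mathbb Em_K=v$, and

$$
\mathbb E|\hat v|^2=\sum_{j=1}^K\frac{\mathbb E|m_j-m_{j-1}|^2}{\pi_j}\le CK^2.
$$

Level $j$ uses at most $2^{j+1}\le4d$ queries, and $\sum_j\pi_j2^{j+1}=1$. Finally, $|\hat v|\le C/\pi_K\le d^C$. ∎

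### B.3. Proof of Proposition III.2

For any admissible $U$ and $\Sigma$, the matrix $H=J^{-1/2}U\Sigma^{-1}U^\top J^{-1/2}$ satisfies

$$
\|H\|_F\le\operatorname{tr}H\le\frac{r}{\sigma^2\lambda}\operatorname{tr}(U^\top U)\le\frac{d^2}{\lambda}.\tag{4}
$$

Now change variables by $x\mapsto J^{-1/2}x$ and $g\mapsto J^{1/2}g$. This preserves $V$ and $\ell$, and makes $J=I$ and $H=U\Sigma^{-1}U^\top$. The rest of this proof does not use (2). Write $\varphi=\varphi(I)$ and

$$
B=\mathbb E[h(\gamma)(\gamma\gamma^\top-I)]=\mathbb E[\nabla h(\gamma)\gamma^\top].
$$

The matrix $B$ is the Hessian at $0$ of the convex function $z\mapsto\mathbb Eh(z+\gamma)$, so $B\succeq0$. Homogeneity of $h$ gives $\operatorname{tr}B=\varphi$.

*Step 1: expansion of $\varphi$.* The logarithmic derivative in $t$ of the density of $Z_t\sim\mathcal N(0,(I+tH)^{-1})$ is

$$
q_t(z)=\tfrac12\big[\operatorname{tr}((I+tH)^{-1}H)-z^\top Hz\big],
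$$

and $\partial_tq_t\le0$. Thus $t\mapsto\varphi(I+tH)$ has derivative $-\frac12\operatorname{tr}(BH)$ at $0$. Its second derivative is at most $\mathbb E[h(Z_t)q_t(Z_t)^2]$. By Cauchy–Schwarz, moment equivalence and (F1), this is at most $C\varphi\|H\|_F^2$. Hence

$$
\varphi(I+H)\le\varphi-\tfrac12\operatorname{tr}(BH)+C\varphi\|H\|_F^2.\tag{5}
$$

*Step 2: a large section of $\mathcal D$.* Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B$. Since $\sum_{r\le d}1/r\le L$, some $r$ has $rb_r\ge\varphi/L$. Let $E$ be spanned by the first $r$ eigenvectors, and let $P_E$ be the orthogonal projection onto it.

Write $\|\cdot\|_{\mathcal D}$ for the norm with unit ball $\mathcal D$. Since $\nabla h(\gamma)\in\mathcal D$, (F3) gives $\mathbb E\|B\gamma\|_{\mathcal D}\le CL$. By (F1), $\mathbb E\|b_rP_E\gamma\|_{\mathcal D}\le CL$. Markov's inequality and (F2) then give

$$
\operatorname{vol}(\mathcal D\cap E)^{1/r}\ge cb_r/L.
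$$

*Step 3: an informative probe.* The definition of $V$ now implies $\operatorname{vol}(\mathcal B\cap E)^{1/r}\ge c\sqrt r\,b_r/(LV)$. Take $U$ from Lemma A.1. Since $\mathcal B\cap E=UQ$,

$$
\det(U^\top U)^{1/(2r)}\ge\frac{c\sqrt r\,b_r}{L^2V}.
$$

The matrix $H$ is supported on $E$. Two applications of the arithmetic–geometric mean inequality give

$$
\operatorname{tr}(BH)\ge b_r\operatorname{tr}(\Sigma^{-1}U^\top U)\ge\frac{b_rr^2\det(U^\top U)^{1/r}}{\operatorname{tr}\Sigma}\ge\frac{c(rb_r)^3}{\sigma^2L^4V^2}\ge\frac{c\varphi^3}{L^9V^2}.
$$

Combining this with (4) and (5) proves the proposition. ∎

### B.4. Proof of Proposition III.3

Probe outputs are bounded by $d^C$. By Hoeffding's inequality, with probability at least $1-1/n$, every empirical matrix in Step 2 is within $\sigma^2/r_s$ of its expectation in operator norm. Condition on an outcome of Step 2 with this property. Then $\Sigma_s\succeq\operatorname{Cov}(\hat v_s)$ for every $s$, including the CGE probes. Also, $\operatorname{tr}\Sigma_s\le4\sigma^2$ for $s\le S$.

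Put $\varphi_s=\varphi(J_s)$, which is nonincreasing by (F1). Proposition III.2 and the choice of $\lambda$ give

$$
\varphi_s\le\varphi_{s-1}\big(1-\varphi_{s-1}^2/W^2+1/S\big).
$$

Suppose that $\varphi_S^2>2W^2/S$. Then $\varphi_s\le\varphi_{s-1}(1-\varphi_{s-1}^2/(2W^2))$ at every step. This implies $\varphi_s^{-2}\ge\varphi_{s-1}^{-2}+W^{-2}$, and so $\varphi_S^2\le W^2/S$, a contradiction. Hence $\varphi_S^2\le2W^2/S$.

First ignore the budget. A sweep has mean $\bar g$ and covariance at most $J_S^{-1}$. Write the errors of the $m=\lfloor n/(12S)\rfloor$ sweeps as $J_S^{-1/2}\zeta_i$. The $\zeta_i$ are independent and centered, with $\mathbb E\zeta_i\zeta_i^\top\preceq I$ and $|\zeta_i|\le d^C$. A second-moment bound in Frobenius norm gives

$$
\mathbb E\Big\|\frac1m\sum_i\zeta_i\zeta_i^\top\Big\|_{\rm op}\le1+\frac{d^C}{\sqrt m}\le2.
$$

Gaussian symmetrization, followed by (F1) conditionally on the $\zeta_i$, yields

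$$
\mathbb Eh(\hat g-\bar g)\le\frac Cm\,\mathbb Eh\Big(J_S^{-1/2}\sum_i\gamma_i\zeta_i\Big)\le\frac{C\varphi_S}{\sqrt m}\le\frac{CW}{\sqrt n}.
$$

Step 2 uses at most $d^C\log n\le n/2$ queries. A sweep uses at most $3S$ queries in expectation and at most $d^C$ always. By Chebyshev's inequality, the budget runs out with probability at most $d^C/n\le n^{-1/2}$. Both exceptional events are absorbed in the bound, since $V\ge1$. The bound on $|\hat g|$ always holds, because $J_S\succeq I$ and $\Sigma_s\succeq I/d$. ∎

## Appendix C: Convergence Analysis

### C.1. Proof of Proposition IV.1

Shrink $\mathcal X$ slightly toward an interior point. This gives a convex body $\mathcal X'$ such that every point of $\mathcal X$ is within Euclidean distance $\epsilon_0$ of $\mathcal X'$. Choose $\rho\le\epsilon_0$ so that the $2\rho$-neighborhood of $\mathcal X'$ lies in $\mathcal X$.

Run $T_0=\lceil d/\epsilon_0^2\rceil$ steps of projected gradient descent on $\mathcal X'$. At the iterate $x_t$, draw an anchor $y_t$ centered at $x_t$. As the gradient, use the average $g_t$ of CGEs at $y_t$ over $\lceil Cd^2\epsilon_0^{-2}\log(dT)\rceil$ fresh samples. The total cost is as claimed.

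We have $|g_t|\le2$. By Hoeffding's inequality, with probability at least $1-1/T$, we also have $|g_t-\nabla f(y_t)|\le\epsilon_0/\sqrt d$ for all $t$. The standard regret bound, with step size $\frac12\sqrt{d/T_0}$, gives

$$
\frac1{T_0}\sum_t\langle g_t,x_t-x\rangle\le2\epsilon_0\qquad(x\in\mathcal X').
$$

Replacing $x_t$ by $y_t$ and $\mathcal X'$ by $\mathcal X$ raises the right side to at most $6\epsilon_0$. By Carathéodory's theorem, the average of the vectors $(g_t,\langle g_t,y_t\rangle)\in\mathbb R^{d+1}$ is a convex combination of at most $d+2$ of them. Replacing $g_t$ by $\nabla f(y_t)$ in that combination adds at most $\epsilon_0$. ∎

### C.2. Proof of Theorem IV.2

The function $\Phi$ has oscillation at most $d^C$. By (F5), Stages 1 and 3 together use at most $d^CT^{7/8}\log T\le T/2$ function values, and no more samples than that. Stage 2 uses at most $N/2$ values and $T/2$ samples. Both budgets are therefore respected.

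The error is always at most $1$, so the exceptional events in Propositions II.1 and IV.1 contribute at most $2/T$. We work with derivative queries and condition on an outcome of Stage 1 satisfying (3).

*The linear part.* Let $g(\xi)=\sum_j\alpha_j\nabla F(y_j;\xi)$ and $\bar g=\mathbb Eg(\xi)$. Given the pool, Algorithm 1 estimates the pool average of $g(\xi)$. Since $\|g(\xi)\|_*\le1$, Gaussian symmetrization bounds the expected $h$-distance from this average to $\bar g$ by $C\tau/\sqrt T$. Thus

$$
\mathbb E\min\{1,h(\hat g-\bar g)\}\le\frac{C\tau}{\sqrt T}+\frac{CL^{9/2}V}{\sqrt N}.\tag{6}
$$

*The remainder.* Define

$$
\Delta(x;\xi)=\sum_j\alpha_j\big[F(x;\xi)-F(y_j;\xi)-\langle\nabla F(y_j;\xi),x-y_j\rangle\big].
$$

This function is $2$-Lipschitz and takes values in $[0,2]$. Let $\Delta$ be its mean and $\hat\Delta$ its average over the samples of Stage 3. Since $f(y_j)\ge f^*$, (3) gives

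$$
\Delta(x)\le f(x)-f^*+7\epsilon_0.\tag{7}
$$

The variance of $\Delta(x;\xi)$ is at most $2\Delta(x)$. Apply Bernstein's inequality on a $(1/n)$-net of $\mathcal X$ with at most $(3n)^d$ points. With probability at least $1-1/T$,

$$
|\hat\Delta(x)-\Delta(x)|\le\sqrt{\kappa\Delta(x)}+\kappa\quad\text{for all }x\in\mathcal X,\qquad\kappa=\frac{Cd\log T}{n}.\tag{8}
$$

*Combining the parts.* Up to additive constants,

$$
f(x)=\Delta(x)+\langle\bar g,x\rangle,\qquad\Phi(x)=\hat\Delta(x)+\langle\hat g+w,x\rangle.
$$

Here $w$ is the error due to the noise in $\tilde g$, and $h(w)\le d\delta=1/T$. Let $e=f(\hat x)-f^*$. Applying (7) and (8) at $\hat x$ and at a minimizer of $f$ gives

$$
e\le h(\hat g-\bar g)+2/T+2\sqrt{\kappa(e+7\epsilon_0)}+2\kappa.
$$

It follows that

$$
e\le2h(\hat g-\bar g)+C\big(1/T+\kappa+\sqrt{\kappa\epsilon_0}\big).
$$

Since $7/8+1/5>1$, the bracket is at most $C/\sqrt T$ for $T\ge d^C$. The theorem follows from (6), because $e\le1$ and $\tau\ge c$.

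If $T=N$, Stage 2 can use a new sample for every draw that it actually queries. It then estimates $\bar g$ directly, and the first term of (6) disappears. The remaining term $C/\sqrt T$ is absorbed because $V\ge1$. ∎

## Appendix D: Lower Bounds

We prove the two terms of Theorem V.1 separately.

### D.1. The Query Term

*Step 1: a well-rounded image of the domain.* Let $E$ attain the maximum in (1), and take $U,A$ from Lemma A.1. On $E$ we have $A^\top=U^{-1}/r$. Therefore $\operatorname{vol}(A^\top(\mathcal B\cap E))^{1/r}\ge c/r$, and

$$
\operatorname{vol}\big(A^\top(\mathcal D\cap E)\big)^{1/r}\ge cV/r^{3/2}.
$$

This set lies in $A^\top\mathcal X-A^\top\mathcal X$. By Rogers–Shephard, $\operatorname{vol}(A^\top\mathcal X)^{1/r}\ge cV/r^{3/2}$.

Let $Y$ be uniform on $A^\top\mathcal X$, with covariance eigenvalues $b_1^2\ge\dots\ge b_r^2$. Gaussians maximize entropy for a given covariance, so $(b_1\cdots b_r)^{1/r}\ge cV/r^{3/2}$. Since $(r!)^{1/r}\ge r/e$, some $j$ satisfies

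$$
j^{3/2}b\ge cV,\qquad\text{where }b=b_j.\tag{9}
$$

Let $M\in\mathbb R^{r\times j}$ have as its $i$th column the $i$th unit eigenvector multiplied by $b/b_i$. Put $G=AM$. It has full column rank, and $\ell_*(G)\le CL$ by (F1). Choose $x_0\in\mathcal X$ with $A^\top x_0=\mathbb EY$, and set

$$
z(x)=G^\top(x-x_0)/b.
$$

By (9) and (F1), $|z(x)|\le d^C$ on $\mathcal X$.

The set $z(\mathcal X)$ supports a centered log-concave law with identity covariance. Its intersection $Z$ with the ball of radius $2\sqrt j$ has probability at least $3/4$. By (F4), $\operatorname{vol}(Z)\ge c^j$. Urysohn's inequality gives $\mathbb E\max_{z\in Z}\langle\gamma,z\rangle\ge4\kappa j$ for an absolute constant $\kappa\in(0,1)$. Consequently, the function

$$
\Psi(v)=\max_{x\in\mathcal X}\Big[\langle v,z(x)\rangle-\frac\kappa2|z(x)|^2\Big]
$$

satisfies $0\le\Psi(v)\le|v|^2/(2\kappa)$ and $\mathbb E\Psi(\gamma)\ge2\kappa j$.

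*Step 2: bounded noise.* Let $\eta=c/d$ with $c$ sufficiently small. By Gaussian concentration, there is $t=CL^{3/2}\ge\ell_*(G)$ with $\mathbb P(\|G\gamma\|_*>t)\le\eta$. Let $p_0$ be the standard Gaussian density on $\mathbb R^j$, and define

$$
\chi(v)=\min\{1,(2-\|Gv\|_*/t)_+\},\qquad p\propto\chi^2p_0,\qquad s(v)=-\nabla\log p(v).
$$

The density $p$ is symmetric, Lipschitz and compactly supported. It satisfies $p\le p_0/(1-\eta)$ everywhere and $p\ge p_0$ on $\{\chi=1\}$. In particular, it is within $\eta$ of $p_0$ in total variation. Since $|\nabla\chi|\le1$ and $s(v)=v-2\nabla\chi(v)/\chi(v)$,

$$
\mathbb E_p|s(v)-v|^2\le8\eta,\qquad\mathbb E_p\Psi\ge2\kappa j-Cj\sqrt\eta\ge\kappa j.\tag{10}
$$

*Step 3: the instances.* Put $a=\kappa\sqrt{j/(20N)}$. Draw $\theta\sim p$ once. The samples are $v_i=a\theta+\zeta_i$, with independent $\zeta_i\sim p$, and the loss is

$$
F(x;v)=\frac b{5t}\Big[\frac{a\kappa}2|z(x)|^2-\langle v,z(x)\rangle\Big].
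$$

Its gradient is $G(a\kappa z(x)-v)/(5t)$. For $N\ge d^C$ we have $a\le1$ and $a\kappa|z(x)|\le1$. Since $\|Gv\|_*\le4t$, Assumption 1 holds. With $\hat z=z(\hat x)$,

$$
f(\hat x)-f^*=\frac{ab}{5t}\Big[\Psi(\theta)-\langle\theta,\hat z\rangle+\frac\kappa2|\hat z|^2\Big].\tag{11}
$$

*Step 4: information in $N$ queries.* Let $\mathcal F_k$ be generated by $\theta$, the algorithm's random seed and its first $k$ answers. Put $M_i=\mathbb E[s(\zeta_i)\mid\mathcal F_N]$. We claim that

$$
\mathbb E\Big|\sum_{i=1}^TM_i\Big|^2\le5N.\tag{12}
$$

By induction, the $\zeta_i$ are independent given $\mathcal F_k$, and each query changes the conditional law of only one of them. The martingales $k\mapsto\mathbb E[s(\zeta_i)\mid\mathcal F_k]$ start at zero and never move simultaneously. They are therefore orthogonal, and the left side of (12) equals $\sum_i\mathbb E|M_i|^2$.

Given $\theta$, a function value reveals one linear form of one $\zeta_i$. Let $P_i$ be the orthogonal projection onto the span of the forms applied to $\zeta_i$, so that $\sum_i\operatorname{rank}P_i\le N$. Given $\mathcal F_N$, the vector $\zeta_i$ has density proportional to $p$ on a translate of $\ker P_i$. Derivatives of $p$ along that affine subspace integrate to zero. Hence $M_i=P_iM_i$, and (10) gives

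$$
\mathbb E|M_i|^2\le\mathbb E|P_is(\zeta_i)|^2\le2\,\mathbb E|P_i\zeta_i|^2+16\eta.
$$

Let $\mathbb E'$ refer to the experiment in which $\zeta_i$ alone is replaced by a standard Gaussian vector. In that experiment, each new orthonormalized form of $\zeta_i$ is conditionally standard normal. Therefore

$$
\mathbb E|P_i\zeta_i|^2\le2\,\mathbb E'|P_i\zeta_i|^2=2\,\mathbb E'\operatorname{rank}P_i\le2\,\mathbb E\operatorname{rank}P_i+2j\eta.
$$

Summing over $i$ and using $T\le N$ proves (12).

For yes/no questions we argue as in [27]. Given $\mathcal F_N$, each $\zeta_i$ has law $p$ conditioned on a set, of $p$-measure $\beta_i$ say. Given $\theta$ and the seed, the transcript has probability $\prod_i\beta_i$. Its entropy is at most $N\log2$, so $\sum_i\mathbb E\log(1/\beta_i)\le N\log2$. The conditional density of $\zeta_i$ is at most $p_0/((1-\eta)\beta_i)$. Jensen's inequality and the Gaussian moment generating function then give

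$$
|\mathbb E[\zeta_i\mid\mathcal F_N]|^2\le2\log\frac1{(1-\eta)\beta_i}.
$$

Together with (10), this yields $\sum_i\mathbb E|M_i|^2\le4N\log2+24\eta T\le5N$. Thus (12) holds in this model too.

*Step 5: conclusion.* We use the integration by parts behind the van Trees inequality [26]. The joint density of $\theta$ and the samples is $p(\theta)\prod_ip(v_i-a\theta)$. Its gradient in $\theta$ integrates to zero over $\theta$, while $\hat z$ depends only on the samples and the seed. Hence

$$
\mathbb E\langle\hat z,s(\theta)\rangle=a\,\mathbb E\Big\langle\hat z,\sum_is(\zeta_i)\Big\rangle=a\,\mathbb E\Big\langle\hat z,\sum_iM_i\Big\rangle.
$$

By (10) and (12),

$$
\mathbb E\langle\theta,\hat z\rangle\le\big(a\sqrt{5N}+\sqrt{8\eta}\big)\sqrt{\mathbb E|\hat z|^2}\le\kappa\sqrt{j\,\mathbb E|\hat z|^2}\le\frac\kappa2\big(j+\mathbb E|\hat z|^2\big).
$$

Substituting in (11) and using (9) and (10), we obtain

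$$
\mathbb E[f(\hat x)-f^*]\ge\frac{ab\kappa j}{10t}\ge\frac{cV}{L^{3/2}\sqrt N}.\qquad\blacksquare
$$

### D.2. The Sample Term

This part is a standard local packing argument. We let the algorithm observe the samples completely.

Choose $g_1,\dots,g_n$ that attain at least $\tau/2$ in the definition of $\tau$. Let $P$ be the law of a uniformly chosen $g_i$ with a random sign. Put $\Sigma=\mathbb E_P\,gg^\top$ and $|x|_\Sigma=(x^\top\Sigma x)^{1/2}$, and let $D$ be the diameter of $\mathcal X$ in this seminorm.

For $0<u\le D$, let $M(u)$ be the largest size of a subset of $\mathcal X$ whose pairwise distances lie in $[u/8,u]$. Convexity and a volume comparison give $9\le M(u)\le C^d$. Define

$$
\beta=\sup_{0<u\le D}u\sqrt{\log M(u)},
$$

so that $\beta\ge D$.

A subset of $\mathcal X$ of diameter at most $u$ is covered by $M(u)$ sets of diameter at most $u/4$. By iteration, $\mathcal X$ is covered by $N_k$ sets of diameter at most $4^{-k}D$, where

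$$
\log N_k\le C\min\{16^k\beta^2/D^2,\ dk\}.
$$

Dudley's bound gives $\tau\le C\sum_{k\ge1}\min\{\beta,4^{-k}D\sqrt{dk}\}\le CL\beta$. Hence there is a scale $u$, with a corresponding set $x_1,\dots,x_M$, such that $u\sqrt{\log M}\ge c\tau/L$.

Set $a=\sqrt{\log M/(4Tu^2)}$. Since $u\ge c/(L\sqrt d)$, we have $a\le1$ for $T\ge d^C$. For $m=1,\dots,M$, define

$$
dP_m(g)=(1-a\langle g,x_m-x_1\rangle)\,dP(g),\qquad F(x;g)=\tfrac12\langle g,x\rangle+\tfrac a4|x-x_1|_\Sigma^2.
$$

Since $R=1$, each $P_m$ is a probability measure and $\|\Sigma(x-x_1)\|_*\le1$. So Assumption 1 holds. Under $P_m$,

$$
f(x)-f^*=\tfrac a4|x-x_m|_\Sigma^2.
$$

Moreover, $\mathrm{KL}(P_m^{\otimes T}\|P^{\otimes T})\le Ta^2u^2=\frac14\log M$. For uniform $m$, Fano's inequality shows that $|\hat x-x_m|_\Sigma\ge u/16$ with probability at least $2/5$. The expected error is therefore at least $cau^2\ge c\tau/(L\sqrt T)$. ∎

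## Appendix E: Special Cases

**Equal geometries.** If $\mathcal X=\mathcal B$, then $\mathcal D=2\mathcal B$ and $V=2\sqrt d$.

**The $\ell_p$ and Schatten balls.** For $p\ge s$, the upper bounds follow from $V\le\sqrt d\,R$. For $p<s$, let $e_r$ be the least $e$ such that $2^r$ translates of $e\mathcal B$ cover $\mathcal D$. Then $2^r$ translates of $2e_r(\mathcal B\cap E)$ cover $\mathcal D\cap E$, so $V\le4\max_{r\le d}\sqrt r\,e_r$. With $\alpha=1/p-1/s$, we have $e_r\lesssim\min\{1,L/r\}^\alpha$ for vectors [28] and $e_r\lesssim\min\{1,n/r\}^\alpha$ for matrices [29]. These give the upper bounds in Table I.

For the lower bounds, take $E$ to be a coordinate line, the matrices supported on one row, or the whole space. In the last case, use that $\operatorname{vol}^{1/d}$ is of order $d^{-1/p}$ for the $\ell_p$ ball and $n^{-1/2-1/p}$ for the Schatten ball.

**Weighted coordinates.** Order the weights so that $w_1\ge\dots\ge w_d>0$. The first $r$ coordinates give $V\ge cr(w_1\cdots w_r)^{1/r}\ge crw_r$, and hence $V\ge c\sum_iw_i/L$. Conversely, for every $E$, (F1) and (F2) give $\operatorname{vol}(\mathcal B\cap E)^{1/r}\ge c/\mathbb E\|\gamma\|$, while $\operatorname{vol}(\mathcal D\cap E)^{1/r}\le C/\sqrt r$. Thus $V\le C\,\mathbb E\|\gamma\|\le C\sum_iw_i$.
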